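# Telecommuting and Staggered Work Hours in the Bottleneck Model beyond Queue Replacement

Claude

*Autonomous unpublished manuscript*

**Abstract.** We analyze a corridor city in which identical workers choose where to live, how often to telecommute, which work start time to use, and when to travel through bottlenecks whose capacities increase toward the center. This model has been solved by the queue replacement principle, which at standard lateness penalties requires capacity to more than triple at every bottleneck. We remove this requirement. Suppose that all start times share one schedule delay cost, that this cost is convex in lateness, and that earliness is cheaper than queueing. Then, for any number and spacing of start times, an equilibrium exists, its costs, queues and normalized rents are unique, and an explicit two-pass recursion characterizes it. Telecommuting never raises the commuting cost of any location. First-best tolls never reduce the number of commuters or their utility, even without a rebate. The common schedule delay cost cannot be dispensed with: two start times with different convex lateness penalties can produce multiple equilibria.

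*Keywords:* bottleneck model, corridor network, telecommuting, staggered work hours, uniqueness of equilibrium

## 1 Introduction

### 1.1 Background and Purpose

Telecommuting (TLC) changes who travels, and staggered work hours (SWH) change when they travel. Sakai et al. (2024a) studied both in one model of a corridor with several bottlenecks and a land market. They solved it by the queue replacement principle (QRP), which identifies equilibrium queueing delays with optimal tolls. Their condition for the QRP is

$$-1<\dot c<\frac{\mu_i-\mu_{i+1}}{\mu_{i+1}}, \tag{1}$$

where $c$ is the schedule delay cost and $\mu_i$ is the capacity of the $i$th bottleneck from the center.

The upper bound in (1) is severe. In the usual calibration, a minute of lateness costs about 2.4 minutes of travel (Arnott et al., 1990). Each bottleneck must then be about 3.4 times as wide as the next, which excludes a freeway that widens from two lanes to three. Sakai et al. (2024a) asked how far their conclusions depend on such restrictions on capacities and schedule costs.

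This study solves the model without the upper bound. The main obstacle comes from staggering. If the bound fails, queues cannot discharge as fast as the lateness penalty grows. With several start times, the leftover queues meet the commuters heading for the next start time. Inner and outer residents then affect each other's costs in both directions, and the bottlenecks cannot be solved one after another.

We proceed in three steps. First, the queues return to the same state at every start time, so the morning splits into cycles. Second, each cycle is solved by one outward and one inward pass along the corridor. Third, a comparison across cycles divides the corridor into blocks that are common to all of them. Influence between blocks runs only outward, and locations within a block are gross substitutes. This structure yields uniqueness and the comparative statics.

### 1.2 Related Literature and Contributions

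Kuwahara (1990) extended the model of Vickrey (1969) to two tandem bottlenecks and found the service priority of downstream commuters that also drives our solution. Arnott et al. (1993) studied a Y-shaped network. Akamatsu et al. (2015) introduced the arrival-time formulation used here and obtained existence and uniqueness results for corridors. To our knowledge, their uniqueness result does not cover the multi-peaked schedule cost created by a choice of start times. Theorem 2 shows that no uniqueness result can cover all such costs.

Fu et al. (2022) established the QRP for corridors. It was extended to TLC and SWH (Sakai et al., 2024a), to heterogeneous schedule costs (Sakai et al., 2024b), and to distributed preferred arrival times (Sakai et al., 2026). Each of these solutions needs a slope condition like (1). Land use has been combined with a single bottleneck by Arnott (1998), and with several bottlenecks by Osawa et al. (2018) and Fosgerau and Kim (2019).

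Our proofs borrow three familiar ideas: lower envelopes of cumulative curves (Newell, 1993), comparison arguments for two-sided reflection (cf. Kruk et al., 2007), and global inversion by leading principal minors (Fujisawa and Kuh, 1972).

For identical workers and capacities that increase toward the center, the contributions are as follows.

- Under Assumption 2.1 below, we characterize the no-toll equilibrium explicitly and prove existence and uniqueness in the short and long term, with no bound on the lateness penalty (Proposition 3.1, Theorems 1 and 3).
- We show that uniqueness can fail when two start times have different lateness penalties (Theorem 2).
- Under Assumption 2.1, we determine the direction of the effects of TLC and of first-best tolls (Theorems 4 and 5).

Section 2 gives the model. Sections 3 and 4 solve the short- and long-term problems, Section 5 compares welfare, and Section 6 concludes. The proofs are in the appendices.

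## 2 Model

### 2.1 Network and Workers

Locations $i=1,\dots,I$ are numbered outward from the central business district (CBD). The link leaving location $i$ has free-flow time $f_i>0$ and a first-in-first-out point-queue bottleneck of capacity $\mu_i$. We assume

$$\mu_1>\dots>\mu_I>\mu_{I+1}=0,$$

and write $\bar\mu_i=\mu_i-\mu_{i+1}$ and $F_i=\sum_{j\le i}f_j$. Location $i$ has $A_i>0$ units of land. There are $Q=\sum_iA_i$ identical workers, each occupying one unit. Their value of time is one.

A commuter may use any of the start times $t_1<\dots<t_K$. Arriving at the CBD at time $t$ therefore costs

$$\hat c(t)=\min_k c(t-t_k).$$

**Assumption 2.1.** The function $c$ is continuous and piecewise continuously differentiable, with $c(0)=0$. It is convex and strictly increasing on $[0,\infty)$. On $(-\infty,0)$ its one-sided derivatives lie in $(-1,0)$, and $c(T)\to\infty$ as $T\to-\infty$.

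The earliness branch need not be convex. For $\lambda>0$, define $e(\lambda)>0$ by $c(-e(\lambda))=\lambda$, so that $e'>1$. Let $\Gamma(\lambda)=\{t:\hat c(t)\le\lambda\}$, with length $|\Gamma(\lambda)|$. Assumption 2.1 is in force everywhere except in Theorem 2.

### 2.2 Short-term Model

All variables are indexed by the arrival time $t$ at the CBD. Let $q_i(t)$ be the arrival rate of commuters from location $i$, and let $w_i(t)$ be the delay at bottleneck $i$. Put

$$y_i=\sum_{j\ge i}q_j,\qquad W_i=\sum_{j\le i}w_j,\qquad \tau_i=t-W_i,\qquad s=t+\hat c(t),$$

with $W_0=0$ and $y_{I+1}=0$. The commuting cost of location $i$, net of free-flow time, and the excess cost of arriving at $t$ are

$$\lambda_i=\min_t\{\hat c(t)+W_i(t)\},\qquad \ell_i=\hat c+W_i-\lambda_i=s-\lambda_i-\tau_i .$$

Thus $0=\lambda_0\le\lambda_1\le\dots\le\lambda_I$. We use the conventions $\lambda_{I+1}=w_{I+1}=\infty$.

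**Definition 2.1** (Short-term equilibrium). Given demands $X_i\ge0$, a short-term equilibrium consists of integrable flows $q_i\ge0$ with $\int q_i=X_i$ and compactly supported Lipschitz delays $w_i\ge0$. For almost every $t$, they satisfy $\dot\tau_i>0$ and

$$y_i\le\mu_i\dot\tau_{i-1},\quad\text{with equality if }w_i>0, \tag{2}$$

$$q_i>0\ \Rightarrow\ \ell_i=0. \tag{3}$$

These are the queueing and choice conditions of Sakai et al. (2024a), aggregated over start times and office work ratios.

### 2.3 Long-term Model and Integrated Equilibrium

Office and remote work pay daily wages $\theta^O>\theta^R$. A resident of location $i$ with office work ratio $h\in\mathcal H$ pays rent $r_i$ and obtains

$$U_i(h)=h(\theta^O-\lambda_i-F_i)+(1-h)\theta^R-r_i .$$

Here $\mathcal H=[0,1]$ with TLC and $\mathcal H=\{1\}$ without it.

**Definition 2.2** (Integrated equilibrium). An integrated equilibrium is a short-term equilibrium together with rents $r_i\ge0$, normalized by $r_I=0$, and a utility level $\rho$. All land is occupied, every resident maximizes $U_i$ over $\mathcal H$, and the maximum is $\rho$ at every location. The demand $X_i$ is the total of the ratios chosen at location $i$.

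## 3 Short-term Equilibrium

### 3.1 Cycle Decomposition Approach

**Lemma 3.1.** Every short-term equilibrium has the following properties.

1. $\dot w_i\le0$ almost everywhere on $\{q_i=0\}$.
2. $0\le\ell_I\le\dots\le\ell_1\le\ell_0=\hat c$.
3. $y_1(t)=\mu_{j(t)+1}$ almost everywhere, where $j(t)=\max\{j\ge0:W_j(t)=0\}$. Moreover, $W_I=\max\{0,\lambda_I-\hat c\}$.

**Proof.** See Appendix A.1.

By part 2, $W_i(t_k)=\lambda_i$ at every start time. For given $\lambda$, the intervals $[t_k,t_{k+1}]$ can therefore be treated separately. We call them *cycles* and shift each to $[0,d]$, where $d$ is its length. Within a cycle,

$$\hat c(t)=\min\{c(t),c(t-d)\}. \tag{4}$$

This function is convex and increasing on a *late phase* $[0,\pi]$, and decreasing on an *early phase* $[\pi,d]$.

By part 3, there are no queues or arrivals when $\hat c>\lambda_I$. We may thus join the late phase after $t_K$ to the early phase before $t_1$ at any level above $\lambda_I$. This gives a $K$th cycle of the form (4), which we call the *outer cycle*.

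### 3.2 Solution for Given Commuting Costs

Fix $0<\lambda_1\le\dots\le\lambda_I$ and a cycle.

*Outward pass.* Set $a_0=0$. For $i=1,\dots,I$, let

$$L_i(t)=\min_{0\le j<i}(a_j+\mu_{j+1}t),\qquad G_i(t)=L_i(t)-\mu_{i+1}(s(t)-\lambda_i),$$

$$a_i=\max\{G_i(t):0\le t\le\pi,\ \hat c(t)\le\lambda_i\}. \tag{5}$$

*Inward pass.* Set $b_I=a_I$. For $i=I,\dots,1$, let

$$v_i=\min\{t\in[\pi,d]:\hat c(t)\le\lambda_i,\ G_i(t)\ge b_i\}, \tag{6}$$

$$b_{i-1}=\min\{a_{i-1},\ b_i-\bar\mu_i(s(v_i)-\lambda_i)\}. \tag{7}$$

All slopes of $L_i$ are at least $\mu_i$. Hence $\dot G_i\ge\bar\mu_i$ in the early phase, and $G_i(d)\ge a_i\ge b_i$. In particular, $v_i$ is well defined. It is the time from which arriving is again optimal for location $i$.

Summing over the $K$ cycles, define

$$\chi_i(\lambda)=\sum_{\text{cycles}}\big[\bar\mu_id+(a_i-b_i)-(a_{i-1}-b_{i-1})\big],\qquad P_i(\lambda)=\sum_{j\le i}\chi_j(\lambda). \tag{8}$$

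**Proposition 3.1.** Let $0<\lambda_1\le\dots\le\lambda_I$ and $X\ge0$. A short-term equilibrium with costs $\lambda$ and demands $X$ exists if and only if, for every $i$,

$$X_1+\dots+X_i\ge P_i(\lambda),\quad\text{with equality if }\lambda_i<\lambda_{i+1}. \tag{9}$$

Its queueing delays are determined by $\lambda$. In the outer cycle, the bracket in (8) equals

$$a_i-a_{i-1}+\bar\mu_i\,e(\lambda_i). \tag{10}$$

**Proof.** See Appendix A.2, which also constructs the queues and flows.

The dynamic problem is thus reduced to $I$ scalar conditions. For distinct costs they read $X=\chi(\lambda)$. When $K=1$, only (10) remains, so $\chi_i$ depends only on $\lambda_1,\dots,\lambda_i$. When $K\ge2$, the inward pass can make it depend on upstream costs as well.

### 3.3 Solution for Given Demands

To invert (9), we identify the places that upstream influence cannot cross.

**Definition 3.1** (Separator). Given $\lambda$, an index $1\le n<I$ is a *separator* if some cycle contains a time $t$ such that $W_n(t)=0$ and $w_{n+1}>0$ on $[0,t]$. The indices $0$ and $I$ are also separators. A *block* is a set $\{m+1,\dots,n\}$, where $m<n$ are consecutive separators.

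A separator satisfies $\lambda_n<\lambda_{n+1}$, because $w_{n+1}(0)=\lambda_{n+1}-\lambda_n$. Although a separator is defined by one cycle, it constrains all of them.

**Lemma 3.2.** Let $n\ge1$ be a separator. In every cycle, $W_n$ vanishes at some time or $b_n=a_n$.

**Proof.** See Appendix A.3.

In the first case, queues $1,\dots,n$ empty and restart. In the second, bottleneck $n+1$ is never idle. In both cases the number of trips from locations $1,\dots,n$ can be computed without the upstream costs.

**Lemma 3.3.** Fix $0<\varepsilon<\Lambda$. There is a finite family of Lipschitz maps $\tilde\chi:[\varepsilon,\Lambda]^I\to\mathbb R^I$, each with a partition of the locations into intervals $B$, such that:

- (a) for $i\in B$, $\tilde\chi_i$ does not depend on the costs upstream of $B$;
- (b) for distinct $i,l\in B$, $\tilde\chi_i$ is nonincreasing in $\lambda_l$;
- (c) $\sum_{i\in B}(\tilde\chi_i-\bar\mu_i\lambda_i)$ is nondecreasing in $\lambda_l$ for each $l\in B$.

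At every ordered $\lambda\in[\varepsilon,\Lambda]^I$, we have $\chi(\lambda)=\tilde\chi(\lambda)$ for a member whose intervals are the blocks of $\lambda$.

**Proof.** See Appendix A.4.

The blocks change with $\lambda$. Nevertheless, these properties bound the relevant Jacobian minors uniformly, which gives the main result.

**Theorem 1.** Under Assumption 2.1, the following hold for all capacities $\mu_1>\dots>\mu_I>0$ and all start times $t_1<\dots<t_K$.

1. Every demand vector $X\ge0$ has a short-term equilibrium. Its costs and queueing delays are unique.
2. For fixed $X_1,\dots,X_{I-1}$, every $\lambda_i$ is continuous and nondecreasing in $X_I$, and $\lambda_I$ is strictly increasing.
3. If demands are nonincreasing functions $X_i=D_i(\lambda_i)$ with $D_1(0)>0$, there is at most one equilibrium cost vector.

**Proof.** See Appendix A.5.

### 3.4 Start Times with Different Lateness Penalties

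Proposition 3.1 treats each cycle separately, so it also applies when the cycles have different convex lateness branches. Lemma 3.2 compares cycles, and it needs the common function $c$.

**Theorem 2.** There is a corridor with eight bottlenecks, identical workers and two start times in which every demand vector in a nonempty open set has at least two equilibrium cost vectors. The schedule cost of each start time satisfies Assumption 2.1, and the two differ only in their lateness branches.

**Proof.** See Appendix B.

Multiple equilibria can therefore arise without heterogeneous workers, route choice or agglomeration economies. The example uses large capacity ratios and a nonconvex earliness branch, both of which Theorem 1 permits.

## 4 Long-term Equilibrium

Let $N_i=A_1+\dots+A_i$ and $N_0=0$. For $0\le N\le Q$, let $X(N)$ be the demand vector in which the $N$ innermost residents commute:

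$$X_i(N)=\min\{A_i,\max\{0,N-N_{i-1}\}\}.$$

Write $\phi(N)=\lambda_I(X(N))$. Define $\mathcal F(N)=\{F_i\}$ for $N_{i-1}<N<N_i$ and $\mathcal F(N_i)=[F_i,F_{i+1}]$, with $F_0=-\infty$ and $F_{I+1}=\infty$.

**Theorem 3.** Under Assumption 2.1, an integrated equilibrium exists with and without TLC. Its demands, costs, queueing delays, rents and utility are unique. The demand is $X(N)$, where $N=Q$ without TLC. With TLC, $N$ is the unique solution of

$$\theta^O-\theta^R\in\phi(N)+\mathcal F(N). \tag{11}$$

Moreover, $\rho=V_I$ and $r_i=V_i-V_I$, where

$$V_i=\max_{h\in\mathcal H}\{h(\theta^O-\lambda_i-F_i)+(1-h)\theta^R\}.$$

**Proof.** See Appendix A.6.

The pattern found by Sakai et al. (2024a) thus holds without the QRP: an inner office zone, at most one mixed location, and an outer remote zone. Whenever someone telecommutes, $\rho=\theta^R$ regardless of the start times.

## 5 Welfare Comparison

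The total commuting cost is $TC=\sum_i\lambda_iX_i$. Total surplus is worker utility plus land rent, $Q\rho+\sum_iA_ir_i$.

### 5.1 Impact of Telecommuting

**Theorem 4.** Under Assumption 2.1 and for any fixed start times, permitting TLC weakly lowers $\lambda_i$ and $X_i$ at every location. If a positive mass of workers then telecommutes, $TC$ strictly falls, while worker utility and total surplus strictly rise.

**Proof.** See Appendix A.6.

This extends Theorems 2 and 3 of Sakai et al. (2024a), which assume (1), a two-slope schedule cost and $K\le2$. In their solution, TLC leaves the costs in the office zone unchanged. Outside (1), staggering can pass the benefit inward.

For example, take $\mu=(6,4)$, earliness and lateness penalties $1/2$ and $2$, and two start times 10 time units apart. For $4<\lambda_1<\lambda_2\le\lambda_1+3$, the recursion gives

$$X_1=32+12\lambda_1-4\lambda_2,\qquad X_2=28-8\lambda_1+15\lambda_2 .$$

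Demand $(180,213)$ yields $\lambda=(20,23)$. If 37 outer residents telecommute, the costs become $(19,20)$. The inner cost falls although inner demand has not changed.

### 5.2 Impact of Optimal Pricing

Under first-best pricing, continuous tolls $p_i(t)\ge0$ replace the delays $w_i(t)$ in the definitions of $\lambda_i$ and $\ell_i$. Condition (2) becomes $y_i\le\mu_i$, with equality if $p_i>0$. The revenue is not returned to workers. The superscripts SO and UE denote integrated equilibria with and without these tolls.

**Theorem 5.** Under Assumption 2.1, with or without TLC, every integrated equilibrium with first-best tolls satisfies

$$N^{SO}\ge N^{UE},\qquad \rho^{SO}\ge\rho^{UE}.$$

**Proof.** See Appendix A.7.

Relative to the first best, unpriced congestion can therefore cause too much telecommuting, but never too little. The neutrality of optimal tolls at a single bottleneck (Arnott, 1998) and under the QRP is the case of equality.

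The inequalities can be strict. In the example above with demand $(180,213)$, only bottleneck 1 is tolled, and both costs solve $6(2.5\lambda+10)=393$. The outer cost falls from $23$ to $22.2$.

## 6 Conclusions

We solved the corridor model of TLC and SWH without the upper slope bound of the QRP. With identical workers, capacities increasing toward the CBD, and a common schedule cost satisfying Assumption 2.1, the equilibrium is unique and is characterized by (5)–(9). The spatial sorting and the benefits of TLC found under the QRP remain valid. The independence of locations and the neutrality of tolls do not.

Uniqueness rests on the similarity of the cycles, and different lateness penalties can destroy it. We do not know whether this can also happen when both branches of every schedule cost are convex. Heterogeneous workers and branching networks are not covered by our results.

## Appendix A. Proof of Theorems and Lemmas

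Statements about derivatives and flows hold almost everywhere. We repeatedly use the fact that two Lipschitz maps have the same derivative almost everywhere on the set where they agree.

### A.1 Proof of Lemma 3.1

*Part 1.* Where $w_i=0$, we have $\dot w_i=0$. Where $w_i>0$ and $q_i=0$, (2) gives

$$\mu_i\dot\tau_{i-1}=y_i=y_{i+1}\le\mu_{i+1}\dot\tau_i\le\mu_i\dot\tau_i .$$

Hence $\dot w_i=\dot\tau_{i-1}-\dot\tau_i\le0$.

*Part 2.* The function $\ell_i-\ell_{i-1}=w_i-(\lambda_i-\lambda_{i-1})$ is nonpositive at early times. Where it is positive, $\ell_i>0$, so it is nonincreasing by (3) and part 1. It therefore never becomes positive.

*Part 3.* If $i\le j(t)$ and $q_i(t)>0$, then $\hat c(t)=\lambda_i$, which happens at finitely many times. Thus $y_1=y_{j(t)+1}$. This equals $\mu_{j(t)+1}$ by (2), since $\dot\tau_j=1$ on $\{W_j=0\}$.

On the open set $\{\ell_I>0\}$, all flows vanish by part 2. Hence $W_I=0$ there, which gives the formula for $W_I$. ∎

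### A.2 Proof of Proposition 3.1

Steps 1–4 concern a given equilibrium and one cycle. Let $Y(t)=\int_0^ty_1$. For $0\le i\le I$, define

$$H_i=Y-\mu_{i+1}(s-\lambda_i),\qquad E_i=Y-\mu_{i+1}\tau_i=H_i+\mu_{i+1}\ell_i .$$

Then

$$\dot E_i=(q_1+\dots+q_i)-(\mu_{i+1}\dot\tau_i-y_{i+1}), \tag{12}$$

and both brackets are nonnegative. By (2), (3) and Lemma 3.1,

$$\ell_i>0\ \Rightarrow\ \dot E_i\le0\ \text{ and }\ \dot w_1,\dots,\dot w_i\le0;\qquad w_{i+1}>0\ \Rightarrow\ \dot E_i\ge0. \tag{13}$$

**Step 1: the shape of a cycle.** We show that there are times $u_i\in[0,\pi]$ and $\pi\le v_I\le\dots\le v_0=d$ with these properties:

- (S1) $\ell_i=0$ on $[0,u_i]\cup[v_i,d]$, and $\ell_i$ is positive and strictly decreasing on $[\pi,v_i)$.
- (S2) $E_i$ is nondecreasing on $[0,u_i]$ and on $[v_i,d]$, and nonincreasing on $[u_i,v_i]$.
- (S3) For $i\ge1$, $w_i$ is nonincreasing on $[0,v_i]$.

In the late phase, $W_i$ is nonincreasing. This follows from (13) where $\ell_i>0$, and from $W_i=\lambda_i-\hat c$ elsewhere. By Lemma 3.1(3), $Y$ is concave on $[0,\pi]$, and hence so is $H_i$. Let $u_i$ be the first maximizer of $H_i$ on $[0,\pi]$. In particular, $u_0=0$.

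Before $u_i$, wherever $\ell_i>0$ we would have $\mu_{i+1}\dot\ell_i=\dot E_i-\dot H_i<0$. Since $\ell_i(0)=0$, it follows that $\ell_i=0$ and $E_i=H_i$ on $[0,u_i]$. On $[u_i,\pi]$ we have $\dot E_i\le0$, by (13) where $\ell_i>0$ and by $\dot E_i=\dot H_i$ elsewhere.

For (S3) in the late phase, use $w_i=\lambda_i-\lambda_{i-1}+\ell_i-\ell_{i-1}$. Only times with $w_i>0$, $\ell_i=0$ and $\ell_{i-1}>0$ need attention. They lie after $u_{i-1}$, and there $\mu_i\dot w_i=\dot H_{i-1}-\dot E_{i-1}\le0$.

In the early phase, (13) shows that $\ell_i$ strictly decreases while it is positive. Let $v_i$ be its first zero in $[\pi,d]$. These times are ordered by Lemma 3.1(2). On $[\pi,v_i]$, (S2) and (S3) follow from (13). On $(v_i,d]$ we have $W_i=\lambda_i-\hat c>0$, so $\dot E_i\ge\mu_i-\mu_{i+1}\dot s>0$.

**Step 2: the recursion.** Put $a_i=E_i(u_i)$ and $b_i=E_i(v_i)$, and form $L_i$ and $G_i$ from these values. We show that (5)–(7) hold. The argument rests on the following fact.

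- (S4) Let $i\ge1$ and $t\le v_i$. Then $Y(t)\le L_i(t)$. If $W_i(t)>0$, then $j=j(t)<i$ satisfies $w_{j+1}>0$ on $[0,t]$, and $Y(t)=a_j+\mu_{j+1}t=L_i(t)$.

Indeed, $Y-\mu_{j+1}t\le E_j\le a_j$ for all $j<i$, by (S2). For $j=j(t)<i$, (S3) gives $w_{j+1}>0$ on $[0,t]$, so $E_j$ is nondecreasing there. Also $t\ge u_j$, because $W_j=\lambda_j-\hat c>0$ before $u_j$. Hence $E_j(t)=a_j$, and $\tau_j(t)=t$ completes the proof of (S4).

In the late phase, $W_i>0$ wherever $\hat c<\lambda_i$. By (S4) and continuity, $H_i=G_i$ on the interval in (5). That interval contains $u_i$, so (5) holds.

At $v_i$ we have $\hat c\le\lambda_i$ and $G_i\ge H_i=b_i$. The first inequality is an equality if $W_i(v_i)=0$, and the second is an equality otherwise. Strict monotonicity of $\hat c$ and $G_i$ on $[\pi,d]$ gives (6).

Since $E_I=Y$ is nondecreasing, $b_I=a_I$. On $(v_i,v_{i-1})$, the delay $w_i=\lambda_i-\lambda_{i-1}-\ell_{i-1}$ is strictly increasing and hence positive. Thus $E_{i-1}$ is constant there, and

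$$b_{i-1}=E_{i-1}(v_i)=b_i-\bar\mu_i(s(v_i)-\lambda_i)-\mu_iw_i(v_i). \tag{14}$$

We always have $b_{i-1}\le a_{i-1}$. By (S3) and (13),

$$w_i(v_i)>0\ \Rightarrow\ b_{i-1}=a_{i-1}. \tag{15}$$

Together, these facts give (7).

**Step 3: counting trips.** We have $a_0=0$ and $Y(d)=b_0+\mu_1d$. By (S2),

$$\int_0^d\max\{\dot E_i,0\}\,dt=a_i-b_i+E_i(d)-E_i(0)=a_i-b_i+b_0+(\mu_1-\mu_{i+1})d .$$

This is the cycle's contribution to $P_i$. By (12), $q_1+\dots+q_i\ge\max\{\dot E_i,0\}$, with equality when the two brackets in (12) are not both positive. They cannot both be positive if $\lambda_i<\lambda_{i+1}$, because $\ell_i=0$ then implies $w_{i+1}>0$. This proves that (9) is necessary.

Suppose that $W_n$ vanishes somewhere in the cycle. This happens no later than $v_n$, so (S3) gives $W_i(v_i)=0$ for all $i\le n$. Hence $s(v_i)-\lambda_i=v_i=d-e(\lambda_i)$, and (14) yields:

- (S5) If $W_n$ vanishes in a cycle, the bracket in (8) equals (10) for all $i\le n$.

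This applies to the outer cycle with $n=I$.

**Step 4: the queues are determined.** Set $v_{I+1}=0$ and $L_0=\infty$. For $0\le i\le I$, Step 2 gives

$$Y(t)=\min\{L_i(t),\,b_i+\mu_{i+1}t\}\quad\text{on }[v_{i+1},v_i].$$

Both entries are upper bounds. The first is attained if $W_i>0$ and the second if $W_i=0$. Thus $\lambda$ determines $Y$. The delays are then determined by the following comparison.

- (S6) Suppose that two equilibrium cycles have the same $\lambda$, and that $Y'=Y$ and $\hat c'\le\hat c$ on $[0,t^*]$. Then $\tau_i'\le\tau_i$ on $[0,t^*]$ for all $i$.

Here primes label the second cycle. For $i=I$, use $\tau_I=\min\{t,s-\lambda_I\}$. Assume the claim for $i+1$. Wherever $\tau_i'>\tau_i$, we have $\ell_i>0$ and $\tau_i'>\tau_{i+1}\ge\tau_{i+1}'$. By (13), $\mu_{i+1}(\tau_i'-\tau_i)=E_i-E_i'$ is nonincreasing there. It starts at zero, so it never becomes positive.

**Step 5: construction.** Now let $\lambda$ be given, and compute the $a_i$ from (5).

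*Late phase.* Define $Y(t)=\min_{0\le j\le I}(a_j+\mu_{j+1}t)$. This function is concave, and $Y(0)=0$. If $\hat c(t)\le\lambda_i$, then (5) gives $a_j+\mu_{j+1}t\ge L_j(t)$ for all $j\ge i$, so $Y(t)=L_i(t)$. If $\hat c(t)>\lambda_i$, then $H_i(t)\le Y(t)-\mu_{i+1}t\le a_i$. Hence the concave function $H_i$ has maximum $a_i$, and its first maximizer $u_i$ satisfies $\hat c(u_i)\le\lambda_i$.

Set $\tilde\tau_I=\min\{t,s-\lambda_I\}$. For $0\le i<I$, set

$$\tilde\tau_i=\begin{cases}s-\lambda_i,&t\le u_i,\\ (Y-a_i)/\mu_{i+1},&t\ge u_i.\end{cases}$$

For $0\le i\le I$, define

$$\tau_i=\max_{j\ge i}\tilde\tau_j,\qquad y_{i+1}=\min\{\dot Y,\mu_{i+1}\dot s\}.$$

Then $\tau_i\le\min\{t,s-\lambda_i\}$, and $\ell_i=0$ on $[0,u_i]$. Also $\tau_0=t$. Indeed, an index $j<I$ attaining the minimum in $Y$ has $\tilde\tau_j=t$. If there is no such index, then $\hat c>\lambda_I$ and $\tilde\tau_I=t$.

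The flow $q_i=y_i-y_{i+1}$ is nonnegative, and it is positive only before $u_i$. This proves (3). For $i<I$ and $j\ge i$, we have $y_{i+1}/\mu_{i+1}=\dot{\tilde\tau}_i\le\dot{\tilde\tau}_j$. Since $\tau_i=\tilde\tau_i$ wherever $\tau_i>\tau_{i+1}$, (2) follows.

All $\dot{\tilde\tau}_j$ are positive while $\hat c<\lambda_I$, and all $\tau_i$ equal $t$ afterward. Hence $\dot\tau_i>0$. The proof of Lemma 3.1(2), started at time 0, shows that the $\ell_i$ are ordered at time $\pi$.

*Early phase.* If $\hat c(\pi)>\lambda_I$, leave the road empty until $\hat c=\lambda_I$. Then run stages $i=I-1,\dots,0$. Stage $i$ begins with $\ell_l=0$ for all $l>i$. Let $E_j^\circ$ be the value of $E_j$ at its beginning, and set $Y=\min_{0\le j\le i}(E_j^\circ+\mu_{j+1}t)$. Define

$$\tau_l=\max_{l\le j\le i}\frac{Y-E_j^\circ}{\mu_{j+1}},\quad y_{l+1}=\dot Y\qquad(l\le i),$$

$$\tau_l=s-\lambda_l,\quad y_{l+1}=\mu_{l+1}\dot s\qquad(l>i).$$

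These functions continue the previous ones, and $\tau_0=t$. Since $\dot Y\ge\mu_{i+1}$ and $0<\dot s<1$, the delay $w_{i+1}$ increases, all flows are nonnegative, and all $\dot\tau_l$ are positive. Condition (2) follows as in the late phase. Only locations $l>i$ send flow, so (3) holds.

By the proof of Lemma 3.1(1), $w_1,\dots,w_i$ do not increase. Thus $\ell_i\le\dots\le\ell_1\le\hat c$ persists. End the stage when $\ell_i=0$, which happens by time $d$. Stage 0 ends at $d$ with all $\ell_i=0$, so the cycles join into an equilibrium.

*Demands.* In this construction, the two brackets in (12) are never both positive. By Step 3, the partial sums of the demands are exactly $P_i(\lambda)$.

Let $X$ satisfy (9). For $i=I-1,\dots,1$ with $\lambda_i=\lambda_{i+1}$, reassign a constant fraction of the current $q_{i+1}$ to location $i$. This preserves equilibrium, since $w_{i+1}=0$, $\ell_i=\ell_{i+1}$, and only $y_{i+1}$ falls. It changes only the $i$th partial sum, which can be given any value between $P_i(\lambda)$ and $X_1+\dots+X_{i+1}$. Choose the value $X_1+\dots+X_i$. ∎

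### A.3 Proof of Lemma 3.2

For $n=I$, we always have $b_I=a_I$. Let $n<I$, and take a cycle that makes $n$ a separator. Let $\xi$ be the first zero of $W_n$ in it. Then $w_{n+1}>0$ on $[0,\xi]$ and $\hat c(\xi)\ge\lambda_n$.

Suppose that another cycle, marked by primes, has $W_n'>0$ throughout and $b_n'<a_n'$. Put $\xi'=v_{n+1}'$. By (15), $w_{n+1}'(\xi')=0$, so $\ell_n'(\xi')=\lambda_{n+1}-\lambda_n>0$.

We first show that $a_j'=a_j$ and $u_j'=u_j$ for $j\le n$. In the unprimed cycle, the constraint $t\le\pi$ in (5) is redundant, since $\hat c(\pi)\ge\lambda_n$. In the primed cycle, $u_j'<\pi'$, since otherwise (S1) would give $\ell_j'\equiv0$ and hence $\ell_n'\equiv0$. By concavity and induction on $j$, both $u_j$ and $u_j'$ are the first maximizer of

$$L_j(t)-\mu_{j+1}(t+c(t)-\lambda_j)\quad\text{on }\{t\ge0:c(t)\le\lambda_j\}.$$

This proves the claim.

By (S4), $Y=L_n$ on $[0,\xi]$ and $Y'=L_n$ on $[0,v_n']$. By (13) and (S2), $E_n=a_n$ on $[u_n,\xi]$. Since $W_n'(v_n')>0$,

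$$L_n(v_n')-\mu_{n+1}v_n'<E_n'(v_n')\le a_n=L_n(\xi)-\mu_{n+1}\xi .$$

The function $L_n(t)-\mu_{n+1}t$ is increasing. Therefore $u_n<\xi'\le v_n'<\xi$.

If $d'\ge d$, then (4) gives $\hat c'(\xi)\ge\hat c(\xi)\ge\lambda_n$. This is impossible, because $\hat c'<\lambda_n$ after $v_n'$. Hence $d'<d$, and (4) gives $\hat c'\le\hat c$ on $[0,\xi']$. At time $\xi'$, we obtain from (S6)

$$\tau_n=\frac{L_n-a_n}{\mu_{n+1}}\le\frac{L_n-E_n'}{\mu_{n+1}}=\tau_n'=\tau_{n+1}'\le\tau_{n+1}.$$

This contradicts $w_{n+1}(\xi')>0$. ∎

### A.4 Proof of Lemma 3.3

Join the outer cycle at a level above $\Lambda$. The inverses of the two branches of $c$ are Lipschitz on $[\varepsilon,\Lambda]$, and $\dot G_i\ge\bar\mu_i$ in the early phase. Hence (5)–(8), and the variants below, define Lipschitz functions on all of $[\varepsilon,\Lambda]^I$.

Fix an ordered $\lambda$, a block $B=\{m+1,\dots,n\}$, and $i\in B$. The index $j(t)<i$ in (S4) is a separator, so it is at most $m$. Thus (S4) remains true with $L_{m+1}$ in place of $L_i$. Step 2 of Appendix A.2 then shows that this replacement does not change the values in (5) and (6) at $\lambda$.

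Define $\tilde\chi_i$, for $i\in B$, by making this replacement and using one of two rules in each cycle:

- **Rule 1**, if $W_n$ vanishes in the cycle: use (10).
- **Rule 2**, otherwise: start the inward pass at $n$ with $b_n=a_n$, and use the bracket in (8).

By (S5) and Lemma 3.2, $\tilde\chi(\lambda)=\chi(\lambda)$. Holding the partition and the rules fixed defines $\tilde\chi$ on the whole cube, and there are finitely many such choices. Property (a) is immediate.

For (b) and (c), hold $\lambda_1,\dots,\lambda_m$ fixed. Then $a_m$ and $L_{m+1}$ are fixed, and each $a_i$ with $i\in B$ is a nondecreasing function of $\lambda_i$ alone.

Under Rule 1, (b) is clear from (10). The block sum is $a_n-a_m+\sum_{i\in B}\bar\mu_ie(\lambda_i)$. It increases in $\lambda_l$ at a rate of at least $\bar\mu_l$.

Under Rule 2, write $\Psi_i(b_i,\lambda_i)=b_i-\bar\mu_i(s(v_i)-\lambda_i)$. By (6), $v_i$ is nondecreasing in $b_i$ and nonincreasing in $\lambda_i$. Thus $\Psi_i$ increases in $\lambda_i$, and $\Psi_i-b_i$ is nonincreasing in $b_i$.

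Moreover, $\Psi_i$ is nondecreasing in $b_i$. To see this, suppose that raising $b$ to $b'$ moves $v$ to $v'>v$. Then $G_i(v')=b'$ and $G_i(v)\ge b$, so

$$b'-b\ge\bar\mu_i(v'-v)\ge\bar\mu_i(s(v')-s(v)).$$

By downward induction in (7), each of $b_n,\dots,b_m$ is nondecreasing in all costs in $B$. The bracket in (8) equals

$$\bar\mu_id+a_i+\min\{-b_i,\ (\Psi_i-b_i)-a_{i-1}\},$$

which proves (b). The block sum is $(\mu_{m+1}-\mu_{n+1})d+b_m-a_m$, which is nondecreasing.

The outer cycle always uses Rule 1, so summing over the cycles gives (c). ∎

### A.5 Proof of Theorem 1

We use the following Lipschitz version of the inversion theorem of Fujisawa and Kuh (1972).

**Lemma A.1.** Let $\Phi:\mathbb R^I\to\mathbb R^I$ be Lipschitz. Suppose that all leading principal minors of its Jacobian are bounded below by a positive constant almost everywhere. Then $\Phi$ is a bi-Lipschitz bijection, and the last coordinate of $\Phi^{-1}$ is strictly increasing in the last argument.

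*Proof.* Let $\Phi^{(n)}(x)=(\Phi_1(x),\dots,\Phi_n(x),x_{n+1},\dots,x_I)$, so that $\Phi^{(0)}$ is the identity. Suppose that $\Phi^{(n-1)}$ is a bi-Lipschitz bijection. The map $\Phi^{(n)}\circ(\Phi^{(n-1)})^{-1}$ changes only coordinate $n$, replacing it by a Lipschitz function $\psi$.

Bi-Lipschitz maps preserve null sets, so the chain rule holds almost everywhere. It shows that $\partial_n\psi$ is the ratio of two successive leading minors. The minors are also bounded above, so this ratio has a positive lower bound. By Fubini's theorem and continuity, $\psi$ increases at least at this rate on every line in direction $n$. Hence $\Phi^{(n)}$ is a bi-Lipschitz bijection. The case $n=I$ gives both claims. ∎

We also use a standard fact (Berman and Plemmons, 1994, Chapter 6). An $n\times n$ matrix with nonpositive off-diagonal entries and column sums at least $\eta>0$ has a nonnegative inverse. Its determinant is at least $\eta^n$, since by Gershgorin's theorem all its eigenvalues have real part at least $\eta$.

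**Step 1: reduction to an equation.** If $X_1=0$, then $w_1\equiv0$ by Lemma 3.1(1). Location 1 can then be deleted, because $y_1=y_2\le\mu_2<\mu_1$. Deleting such locations repeatedly, we may assume $X_1>0$. Every equilibrium then has $\lambda_1>0$.

Choose $0<\varepsilon<\Lambda$ with $\mu_1|\Gamma(\varepsilon)|<X_1$ and $\mu_I|\Gamma(\Lambda)|>\sum_iX_i$. For $x\in\mathbb R^I$, let $\lambda_i(x)$ be the point of $[\varepsilon,\Lambda]$ nearest to $\min_{j\ge i}x_j$. Define the Lipschitz map

$$\Phi_i(x)=P_i(\lambda(x))+x_i-\lambda_i(x),$$

and put $\bar X_i=X_1+\dots+X_i$.

If $\lambda\in[\varepsilon,\Lambda]^I$ is ordered and satisfies (9), then $x_i=\lambda_i+\bar X_i-P_i(\lambda)$ gives $\lambda(x)=\lambda$ and $\Phi(x)=\bar X$.

Conversely, suppose that $\Phi(x)=\bar X$. Applying Lemma 3.1 to the constructed equilibrium gives

$$P_i(\lambda)\le\mu_1|\Gamma(\lambda_i)|,\qquad P_I(\lambda)\ge\mu_I|\Gamma(\lambda_I)|.$$

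These bounds exclude $x_i\le\varepsilon$ for every $i$, and they exclude $x_I\ge\Lambda$. Hence $\lambda_i(x)=\min_{j\ge i}x_j$, and (9) follows.

The interval $[\varepsilon,\Lambda]$ can be enlarged to contain the costs of any two equilibria. Part 1 therefore follows from Proposition 3.1 once $\Phi$ is shown to be bijective.

**Step 2: the minors.** For almost every $x$, the numbers $x_1,\dots,x_I,\varepsilon,\Lambda$ are distinct. Since the family in Lemma 3.3 is finite, we may also assume that $\chi(\lambda(x))$ has the same derivative as $\tilde\chi(\lambda(x))$, for a member with the blocks of $\lambda(x)$.

Call $i$ *free* if $x_i=\lambda_i(x)$. If $i$ is not free, $x_i$ has no local effect on $\lambda(x)$, so column $i$ of $D\Phi$ is the $i$th unit vector.

List the free indices as $i_1<i_2<\cdots$, and put $i_0=0$. The variable $x_{i_\nu}$ moves a group of tied costs at unit rate. This group contains $i_\nu$ and lies in $(i_{\nu-1},i_\nu]$. It lies within one block, because separators do not split ties.

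In a leading minor of $D\Phi$, delete the nonfree rows and columns, and then take differences of consecutive rows. The determinant is unchanged. What remains is empty or is a leading submatrix of

$$M_{\alpha\nu}=\frac{\partial}{\partial x_{i_\nu}}\sum_{i_{\alpha-1}<l\le i_\alpha}\tilde\chi_l(\lambda(x)).$$

Group the free indices by block. By (a), $M$ is block lower triangular. By (a) and (b), its diagonal blocks have nonpositive off-diagonal entries. By (c), their column sums are at least $\min_i\bar\mu_i$. This remains true when the last rows of a block are omitted, because their entries are nonpositive by (b).

Every leading minor of $D\Phi$ is therefore at least $\min\{1,\bar\mu_1,\dots,\bar\mu_I\}^I$. Lemma A.1 applies, and part 1 is proved.

**Step 3: monotonicity.** If only one location remains after Step 1, then $X_I=\mu_I|\Gamma(\lambda_I)|$ and part 2 is immediate. Otherwise, choose $\varepsilon$ and $\Lambda$ uniformly for $X_I$ in a bounded interval. Raising $X_I$ raises only the last coordinate of $\bar X$.

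At almost every point of $\mathbb R^I$, let $z$ consist of the free coordinates of $\partial\Phi^{-1}/\partial\bar X_I$. Then $Mz$ is the last unit vector if $I$ is free, and is zero otherwise. Block triangularity and the nonnegative inverse of the last diagonal block give $z\ge0$.

Thus the Lipschitz map $\lambda(\Phi^{-1}(\cdot))$ has a nonnegative last partial derivative almost everywhere. It is therefore nondecreasing in its last argument everywhere. Strict monotonicity of $\lambda_I=x_I$ follows from Lemma A.1.

**Step 4: elastic demand.** Since $D_1(0)>0$, every equilibrium has $\lambda_1>0$. Given two equilibria, monotonicity of $D_i$ provides $\eta_i\ge0$ with

$$X_i+\eta_i\lambda_i=X_i'+\eta_i\lambda_i' .$$

Adding $\eta_i\lambda_i$ to $\chi_i$ and $\tilde\chi_i$ preserves (a)–(c). The corresponding map $\Phi$ is injective by Step 2, and it takes the same value at the two equilibria. Hence $\lambda=\lambda'$. ∎

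### A.6 Proof of Theorems 3 and 4

Suppose that $N_{i-1}\le N\le N_i$. Locations beyond $i$ send no flow. By Lemma 3.1(1), they have no queues, and their costs equal $\lambda_i$. Apply Theorem 1(2) to the corridor truncated at $i$. It follows that every $\lambda_j(X(N))$ is nondecreasing on $[0,Q]$, and that $\phi$ is continuous and strictly increasing.

In any equilibrium, $\lambda_i+F_i$ is strictly increasing in $i$. With TLC, residents choose $h=1$ where it is below $\theta^O-\theta^R$, and $h=0$ where it is above. Hence $X=X(N)$ for some $N$, and optimality of the ratios is exactly (11).

The graph of $\phi+\mathcal F$ is strictly increasing, has no gaps, and covers $\mathbb R$. Thus (11) has exactly one solution. Without TLC, $N=Q$. In both cases, equal utility and $r_I=0$ give the stated $\rho$ and $r_i\ge0$. This proves Theorem 3.

Permitting TLC replaces $Q$ by some $N\le Q$. Every $X_i$ and $\lambda_i$ weakly falls, and every $V_i$ weakly rises. If $N<Q$, then $X_I$ and $\lambda_I$ strictly fall. Hence $TC$ strictly falls, while $\rho=V_I$ and the total surplus $\sum_iA_iV_i$ strictly rise. This proves Theorem 4. ∎

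### A.7 Proof of Theorem 5

We first compare toll and no-toll equilibria with the same demand $X$. Let $j$ be the smallest location with $\lambda_j^{SO}=\lambda_I^{SO}$. We claim that $p_j(t)>0$ for almost every $t$ with $\hat c(t)<\lambda_I^{SO}$.

Otherwise, let $i<j$ be the last index below $j$ with $p_i(t)>0$. Such an index exists, because $\hat c(t)<\lambda_j^{SO}$. For locations $i,\dots,j-1$, arriving at $t$ costs at least $\lambda_j^{SO}$, so they send no flow. Then $\mu_i=y_i=y_j\le\mu_j$, which is impossible. The claim gives

$$\sum_{l\ge j}X_l\ge\mu_j|\Gamma(\lambda_I^{SO})|.$$

Without tolls, all trips arrive in $\Gamma(\lambda_I^{UE})$. This set is a finite union of intervals, and $W_{j-1}=0$ at their endpoints. Integrating (2) gives

$$\sum_{l\ge j}X_l\le\mu_j|\Gamma(\lambda_I^{UE})|.$$

Therefore $\lambda_I^{SO}\le\lambda_I^{UE}$ at equal demands. This proves the theorem without TLC.

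With TLC, the sorting argument of Appendix A.6 also applies under tolls. If $N^{SO}<N^{UE}$, then

$$\theta^O-\theta^R\le\phi(N^{SO})+\max\mathcal F(N^{SO})<\phi(N^{UE})+\min\mathcal F(N^{UE})\le\theta^O-\theta^R,$$

a contradiction. If $N^{UE}<Q$, then $\rho^{UE}=\theta^R\le\rho^{SO}$. If $N^{UE}=Q$, the two demands coincide, and the comparison of $\lambda_I$ gives $\rho^{SO}\ge\rho^{UE}$. ∎

## Appendix B. Example of Multiple Equilibria

We prove Theorem 2 by making the map $\chi$ fold. Let $I=8$, $\mu_1/\mu_2=5/4$, and $\mu_i/\mu_{i+1}=iR$ for $2\le i\le7$, where $R$ is large. The ratios

$$\zeta_1=\mu_1/\mu_2,\qquad \zeta_i=\mu_{i-1}/\mu_{i+1}\quad(2\le i\le7)$$

are strictly increasing. Choose

$$1<\sigma_0<\zeta_1<\sigma_1<\dots<\zeta_7<\sigma_7 .$$

**The outer cycle.** The second start time has a convex piecewise linear lateness cost $g$, with kinks at $S+1,\dots,S+7$ and successive slopes $\sigma_0-1,\dots,\sigma_7-1$. The shift $S>0$ is chosen below.

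Put $a_0^\circ=0$. Choose $a_1^\circ,\dots,a_7^\circ$ so that the lines $a_j^\circ+\mu_{j+1}t$ with indices $j-1$ and $j$ cross at $S+j+3/2$. Let $Y^\circ$ be their lower envelope. At time $S+i$, for $1\le i\le8$, the unique lowest line has index $\max\{i-2,0\}$. For $i\le7$, define

$$\omega_i(t)=\frac{a_i^\circ+\mu_{i+1}t-Y^\circ(t)}{\mu_{i+1}},\qquad \lambda_i^\circ=g(S+i)+\omega_i(S+i),$$

and let $\lambda_8^\circ=g(S+8)$.

Since $\sigma_{i-1}<\zeta_i<\sigma_i$, the convex function $g+\omega_i$ is minimized at $S+i$. For $i\le6$, we have $0<\omega_i<\omega_{i+1}$ at time $S+i+1$, so $\lambda_i^\circ<\lambda_{i+1}^\circ$. Also $\lambda_7^\circ<\lambda_8^\circ$ once $\sigma_7$ is large. The numbers $\lambda_i^\circ-(\sigma_0-1)S$ do not depend on $S$.

At $\lambda^\circ$, the outward pass returns $a_i^\circ$ for $i\le7$. The maximum in (5) is attained at the kink $S+i$, where $g<\lambda_i^\circ$, and this persists near $\lambda^\circ$. Writing $\delta$ for increments and setting $\delta a_{-1}=\delta a_0=0$, we obtain

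$$\delta a_i=\delta a_{i-2}+\mu_{i+1}\delta\lambda_i\quad(i\le7),\qquad \delta a_8=\delta a_6+\frac{\mu_7}{\sigma_7-1}\delta\lambda_8 .$$

Let the common function $e$ be piecewise linear, with slope $\kappa_i>1$ near $\lambda_i^\circ$. By (10), this cycle contributes

$$\delta a_i-\delta a_{i-1}+\bar\mu_i\kappa_i\delta\lambda_i \tag{16}$$

to $\delta\chi_i$.

**The inner cycle.** The first start time has a linear lateness cost of slope $\gamma$, where $1+\gamma>\max\{\mu_1/\mu_8,\sigma_7\}$. Choose first the peak time $\pi$, and then $S$, so that

$$(1+\gamma-\mu_1/\mu_8)\pi>\lambda_8^\circ-\lambda_1^\circ,\qquad \gamma\pi<\lambda_1^\circ . \tag{17}$$

Let $e$ have slope $1/\beta$ on $[0,\gamma\pi]$, where $0<\beta<1$, and place the start times $\pi+\gamma\pi/\beta$ apart. The first start time is the cheaper one before $t_1$, and the second is the cheaper one after $t_2$. The envelope $\hat c$ therefore consists of the two cycles described here.

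For $\lambda$ near $\lambda^\circ$, (17) gives $W_1>0$ throughout the inner cycle. Hence $Y=\mu_1t$ and $b_0=0$. Moreover, $a_i=\mu_{i+1}\lambda_i$ for $i\le7$, and $a_8=b_8=\mu_1\pi$.

For $i\ge2$, downward induction bounds the second entry of (7) by

$$\mu_1\pi-\mu_i\big((1+\gamma)\pi-\lambda_8\big)<\mu_i\lambda_1\le a_{i-1}.$$

Thus that entry is the minimum. Using $b_i=\mu_1v_i-\mu_{i+1}(s(v_i)-\lambda_i)$, we obtain for $i\ge2$

$$\delta b_{i-1}=\delta b_i+\bar\mu_i\delta\lambda_i-(1-\beta)\bar\mu_i\,\frac{\delta b_i-\mu_{i+1}\delta\lambda_i}{\mu_1-(1-\beta)\mu_{i+1}} .$$

As $\beta\to1$, the contributions of this cycle to $\delta\chi_1$ and to $\delta\chi_i$, for $i\ge2$, tend respectively to

$$\mu_2\delta\lambda_1-\sum_{j\ge2}\bar\mu_j\delta\lambda_j\qquad\text{and}\qquad\mu_i(\delta\lambda_i-\delta\lambda_{i-1}). \tag{18}$$

**A negative minor.** The map $\chi$ is affine near $\lambda^\circ$. Its matrix $J$ depends only on $\mu$, $\beta$, $\sigma_7$ and $\kappa$, so these can be fixed before $\gamma$, $\pi$ and $S$.

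Take the principal submatrix on $\{1,2,4,6,8\}$, with $\kappa_i=1/\beta$ for these indices. Divide column 1 by $\mu_2$ and each other column $j$ by $\mu_j$. Let $\beta\to1$ and $\sigma_7\to\infty$, and then let $R\to\infty$. By (16) and (18), the limit is

$$\begin{pmatrix}9/4&-1&-1&-1&-1\\-2&2&0&0&0\\-1&0&2&0&0\\-1&0&0&2&0\\-1&0&0&0&2\end{pmatrix}.$$

Its determinant is $16\,(9/4-1-3/2)=-4$. Fix finite $R$ and $\sigma_7$, and $\beta<1$, for which this minor is negative.

**The fold.** Each $\kappa_i$ enters $J$ only through the diagonal term $\bar\mu_i\kappa_i$. Therefore $\det J<0$ when $\kappa_3=\kappa_5=\kappa_7$ is large, whereas $\det J>0$ when all $\kappa_i$ are large.

Pass from the first choice to the second one coordinate at a time, perturbing slightly to avoid zero determinants. This gives two slope vectors that differ in one coordinate $i$ and whose determinants have opposite signs. Give $e$ the common slopes near $\lambda_j^\circ$ for $j\ne i$, and a kink at $\lambda_i^\circ$ with the two different slopes on its two sides.

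Near $\lambda^\circ$, the map $\chi$ now consists of two invertible affine maps. They agree on the hyperplane $\lambda_i=\lambda_i^\circ$ and have opposite orientations. They therefore send the two half-balls to the same side of the image hyperplane, and the images overlap in a nonempty open set. By Proposition 3.1, each demand vector in this set has an equilibrium cost vector in each open half-ball. ∎
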